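\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[T1]{fontenc}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\title{Prediction with Expert Advice: an Elementary Proof\\ of the Continuum Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\noindent
Drenska and Kohn (J Nonlinear Sci 2020) proved that the scaled value of prediction with expert advice converges to the viscosity solution of a nonlinear PDE, both for a finite horizon and for geometric stopping. We give a short, self-contained proof of their theorem, based on one mollification and one Taylor expansion in the manner of Krylov. It needs neither the general comparison principle for viscosity solutions, nor the theorem on sums, nor half-relaxed limits. The same argument gives a uniform rate of convergence and shows that each PDE has exactly one solution.

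\section{Introduction}

In prediction with expert advice, a player repeatedly picks one of $n$ experts to follow, while an adversarial market decides which experts are right. Both may randomize. The player's regret with respect to an expert is that expert's total gain minus her own, and when the game ends she pays a function $\varphi$ of her $n$ regrets. The game ends either at a fixed time or at a geometrically distributed one. See \cite{CBL,GPS} for background.

Drenska and Kohn \cite[Theorem 7]{DK} showed that, with steps of size $\eps$ and on the order of $\eps^{-2}$ rounds, the value of each game converges to the unique viscosity solution of a PDE. Their proof follows Barles and Souganidis \cite{BS}. It forms upper and lower half-relaxed limits, shows that they are a subsolution and a supersolution, and concludes by the comparison principles of \cite{CIL,GGIS}.

We instead compare the game with the PDE directly, at a fixed $\eps$. We prove two statements, each up to an error of order $\eps^{1/3}$:
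\begin{enumerate}
\item the mollified value of the game is a supersolution, and lies above every subsolution;
\item the value of the game lies below every supersolution.
\end{enumerate}
A solution is both a subsolution and a supersolution, so the theorem follows. The two statements have a common source. The value of the game and the supersolutions of the PDE each dominate certain averages of themselves along lines. These inequalities are linear, so they survive mollification, after which Taylor's theorem applies.

The ingredients come from earlier work. We use the strategies singled out in \cite{DK}: the player follows a gradient, and the market tosses a coin between a set of experts and its complement, which is a balanced strategy in the sense of Gravin, Peres, and Sivan \cite{GPS}. Rokhlin \cite{Rok} and Kobzar, Kohn, and Wang \cite{KKW} bound the regret by smooth supersolutions. Mollifying both a convex equation and its approximation scheme is Krylov's idea \cite{K97,K99,K18}, developed further in \cite{HL,BJKL}. Iterated maxima of linear semigroups go back to Nisio \cite{Nisio}, and Calder and Drenska \cite{CD} use linear inequalities along lines to study the regularity of the elliptic PDE considered here. Our existence argument ends with the usual step from Perron's method \cite{Ishii}. Subsection \ref{sec:earlier} compares our proof with the closest ones.

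Section \ref{sec:form} sets up the games and the PDEs. Section \ref{sec:round} estimates a single round, and Section \ref{sec:visc} draws two facts from the definition of a viscosity solution. Section \ref{sec:conv} proves the two statements above and then the theorem.

\section{Notation and Formulation}\label{sec:form}

\subsection{Notation}

Throughout, $0<\eps<1$, $\vec 1=(1,\dots,1)$, and $v$ ranges over $\{0,1\}^n$. We write $\|\cdot\|$ for the supremum norm of a function on $\RR^n$, and $z(t)$ for $z(t,\cdot)$. The constants $C,C_0,C_1$ depend only on $n$, and $C$ may change from line to line.

Let $\KK$ be the class of functions $f:\RR^n\to\RR$ that are nondecreasing in each variable and satisfy $f(x+c\vec 1)=f(x)+c$ for all $c\in\RR$. It is closed under translations, averages, finite maxima, and pointwise limits. Since $x\le y+|x-y|_\infty\vec 1$ coordinatewise, every $f\in\KK$ satisfies
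\begin{equation}\label{eq:lip}
|f(x)-f(y)|\le |x-y|_\infty .
\end{equation}
Our only assumption on the payoff is that $\varphi\in\KK$. This covers all the payoffs of \cite{DK}, where $\varphi$ is also taken to be symmetric.

\subsection{The Scaled Games}

In one round the player chooses a probability vector $\alpha$ on the experts, and the market chooses a probability distribution $p$ on the outcomes $v$. If the resulting position is valued by $f$, the value of the round is
\[
Rf(x)=\min_\alpha\max_p\sum_{k,v}\alpha_k\,p(v)\,f\bigl(x+\eps(v-v_k\vec 1)\bigr).
\]
The operator $R$ preserves order, and it commutes with translations and with the addition of constants. Hence $\|Rf-Rg\|\le\|f-g\|$, and $R$ maps $\KK$ to itself. By \eqref{eq:lip},
\begin{equation}\label{eq:step}
\|Rf-f\|\le\eps\qquad\text{for } f\in\KK .
\end{equation}

The value of the \emph{finite horizon} game is given by
\begin{equation}\label{eq:dppw}
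w_\eps(T-k\eps^2)=R^k\varphi,\qquad k=0,1,2,\dots
\end{equation}
We extend it to all $t\le T$ by linear interpolation between these grid times, so that $w_\eps(t)\in\KK$.

The value of the \emph{geometric stopping} game solves
\begin{equation}\label{eq:dppu}
u_\eps=JRu_\eps,\qquad\text{where}\quad Jf=\eps^2\varphi+(1-\eps^2)f .
\end{equation}
The map $JR$ contracts distances by the factor $1-\eps^2$ and moves $\varphi$ by at most $\eps$. So $(JR)^k\varphi$ converges uniformly to a solution $u_\eps\in\KK$. No other solution has at most linear growth: for every $k$, two solutions differ at $x$ by at most $(1-\eps^2)^k$ times their largest difference on $\{y:|y-x|_\infty\le k\eps\}$.

Equations \eqref{eq:dppw} and \eqref{eq:dppu} are the schemes $\tilde{\mathcal F}_\eps$ and $\mathcal F_\eps$ of \cite{DK}.

\subsection{The PDEs}

Write $\partial_v=v\cdot\nabla$ and
\[
Gf=\frac12\max_v\partial_v^2f=\frac12\max_v\,\langle D^2f\cdot v,v\rangle .
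\]
The choice $v=0$ shows that $Gf\ge0$. The limiting problems are
\begin{align}
w_t+Gw&=0\quad\text{for } t<T,\qquad w(T)=\varphi, \label{eq:par}\\
u-Gu&=\varphi . \label{eq:ell}
\end{align}
Theorem \ref{thm:main} states that $w_\eps$ and $u_\eps$ converge to their solutions at the rate $\eps^{1/3}$.

\subsection{Comparison with Earlier Proofs}\label{sec:earlier}

The proof in \cite{DK} uses the theorem on sums \cite[Theorem 3.2]{CIL} to adapt test functions to the direction $\vec 1$, a barrier at the final time, and a quoted comparison principle. For a related game, Bayraktar, Ekren, and Zhang \cite{BEZ} shorten the work with test functions, but keep the half-relaxed limits and the quoted comparison principle. The recent extension to switching costs by Azimzadeh and Bayraktar \cite{AB} also proceeds by half-relaxed limits and comparison. Comparison between two nonsmooth functions is the deep step in this approach, since its standard proof rests on the theorem on sums, and through it on the theorems of Jensen and Alexandrov. We only ever compare two functions of which one is smooth, and for that the definition suffices.

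The closest argument in method is Krylov's proof of Peng's central limit theorem \cite{K18}. There the scheme is a supremum of averages, and the limit is handled as the value of a stochastic control problem, using Bellman's principle, It\^o's formula, and H\"older estimates in time. Here Lemma \ref{lem:round} makes the method available for a min-max scheme, and Lemmas \ref{lem:smooth} and \ref{lem:avg} take the place of the control theory. We mollify in space only, so \eqref{eq:step} is all the time regularity we need.

\section{One Round of the Game}\label{sec:round}

\subsection{Smoothing}

Fix a smooth probability density $\eta$ supported in the unit ball of $\RR^n$, let $\eta_\rho(y)=\rho^{-n}\eta(y/\rho)$, and set
\[
r=\eps^{1/3},\qquad Mf=f*\eta_r .
\]
For $j\ge1$ we have $D^jMf(x)=\int\bigl(f(x-y)-f(x)\bigr)D^j\eta_r(y)\,dy$. Thus, for $f\in\KK$ and bounded continuous $h$,
\begin{equation}\label{eq:moll}
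Mf\in\KK,\qquad \|Mf-f\|\le r,\qquad \|D^jMf\|\le Cr^{1-j}\ \ (j=2,3),\qquad \|D^2Mh\|\le Cr^{-2}\|h\| .
\end{equation}
Since $\eps r^{-2}=r$, Taylor's theorem gives, for $F=Mf$ and all $s\in\RR$,
\begin{equation}\label{eq:taylor}
\Bigl|F(x+\eps sv)-F(x)-\eps s\,\partial_vF(x)-\tfrac12\eps^2s^2\,\partial_v^2F(x)\Bigr|\le C|s|^3\eps^2r .
\end{equation}

\subsection{The Two Strategies}

For a real random variable $\xi$, define
\[
N_\xi f(x)=\max_v\,\EE f(x+\eps\xi v).
\]
We use three choices of $\xi$: a fair sign $\sigma=\pm1$ for the game, a standard normal $\gamma$ for the parabolic PDE, and a variable $\lambda$ with density $\ell(s)=e^{-\sqrt2|s|}/\sqrt2$ for the elliptic PDE. Each has mean $0$, variance $1$, and a finite third absolute moment. Each $N_\xi$ maps $\KK$ to itself.

\begin{lemma}\label{lem:round}
Let $f\in\KK$ and $\xi\in\{\sigma,\gamma,\lambda\}$. Then $N_\sigma f\le Rf$, and
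\begin{equation}\label{eq:key}
RMf-C\eps^2r\ \le\ Mf+\eps^2GMf\ \le\ MN_\xi f+C\eps^2r .
\end{equation}
\end{lemma}

\begin{proof}
Since $f(y-c\vec1)=f(y)-c$, and a linear function of $p$ is maximized at a point mass,
\begin{equation}\label{eq:R}
Rf(x)=\min_\alpha\max_v\,\bigl[f(x+\eps v)-\eps\,\alpha\cdot v\bigr].
\end{equation}
Whatever $\alpha$ is, the average of the bracket over the two outcomes $v$ and $\vec1-v$ equals $\frac12[f(x+\eps v)+f(x-\eps v)]$. Hence $Rf\ge N_\sigma f$.

Let $F=Mf$. As $F\in\KK$, its gradient is a probability vector. Take $\alpha=\nabla F(x)$ in formula \eqref{eq:R} for $RF$, and apply \eqref{eq:taylor} with $s=1$. This gives the first inequality in \eqref{eq:key}. For the second, note that $MN_\xi f(x)\ge\EE F(x+\eps\xi v)$ for each $v$. Apply \eqref{eq:taylor} with $s=\xi$, take expectations, and maximize over $v$.
\end{proof}

\section{Two Facts about Viscosity Solutions}\label{sec:visc}

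All sub- and supersolutions below are continuous and grow at most linearly in $x$, uniformly on bounded time intervals.

\begin{definition}
Let $\kappa>0$ and let $g$ be continuous. A function $z(x)$ is a \emph{subsolution} of $z-\kappa Gz=g$ if, for every smooth $\psi$, we have $z-\kappa G\psi\le g$ at each local maximum of $z-\psi$. A function $z(t,x)$ is a \emph{subsolution} of $z_t+Gz=0$ if, for every smooth $\psi$, we have $\psi_t+G\psi\ge0$ at each interior local maximum of $z-\psi$. A subsolution of \eqref{eq:par} must also satisfy $z(T)\le\varphi$. \emph{Supersolutions} are defined with local minima and the opposite inequalities. A \emph{viscosity solution} is both.
\end{definition}

For smooth $z$ these conditions are equivalent to the pointwise inequalities, because $G$ is monotone in the Hessian.

\subsection{Comparison with a Smooth Function}

\begin{lemma}\label{lem:smooth}
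Let $z_1$ be a subsolution and $z_2$ a supersolution, either
\begin{enumerate}
\item[(a)] of $z-\kappa Gz=g$ on $\RR^n$, or
\item[(b)] of $z_t+Gz=0$ on $[a,b]\times\RR^n$, with $z_1(b)\le z_2(b)$.
\end{enumerate}
If one of them is smooth in the interior of the domain, then $z_1\le z_2$.
\end{lemma}

\begin{proof}
Let $\delta>0$. Adding $\pm\delta|x|^2$ to a smooth function $\psi$ changes $G\psi$ by at most $n\delta$.

(a) Let $q=|x|^2$. The function $z_1-z_2-\delta q$ attains its maximum. At that point, test $z_1$ with $z_2+\delta q$ if $z_2$ is smooth, and test $z_2$ with $z_1-\delta q$ if $z_1$ is smooth. Either way, $z_1-z_2\le\kappa n\delta$ there. Hence $z_1-z_2\le\delta q+\kappa n\delta$ everywhere. Let $\delta\to0$.

(b) Let $q=|x|^2+n(b-t)+1/(t-a)$, so that $q_t<-n$. The function $z_1-z_2-\delta q$ attains its maximum on $(a,b]\times\RR^n$. If $z_2$ is smooth, then $\psi=z_2+\delta q$ satisfies $\psi_t+G\psi<0$. If $z_1$ is smooth, then $\psi=z_1-\delta q$ satisfies $\psi_t+G\psi>0$. Either way the definition forbids a maximum with $t<b$, so $z_1-z_2\le\delta q$. Let $\delta\to0$, and use continuity at $t=a$.
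\end{proof}

\subsection{Supersolutions Dominate Averages}

\begin{lemma}\label{lem:avg}
Let $k\ge0$ be an integer.
\begin{enumerate}
\item[(a)] If $z$ is a supersolution of \eqref{eq:ell}, then $z\ge(JN_\lambda)^k\varphi$.
\item[(b)] If $z$ is a supersolution of \eqref{eq:par}, then $z(t)\ge N_\gamma^k\varphi$ for all $t\le T-k\eps^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $f\in\KK$ and $\rho>0$, call $g=f*\eta_\rho-\rho$ a \emph{smooth minorant} of $f$. It has bounded derivatives, it lies below $f$, and it tends to $f$ uniformly as $\rho\to0$. Since $Gg\ge0$, the smooth minorants of $\varphi$ are subsolutions of both problems. So $z\ge\varphi$ in both cases, by Lemma \ref{lem:smooth}.

(a) We have $z\ge Jz\ge\varphi$. By induction it is enough to show that $Jz\ge f\in\KK$ implies $z\ge N_\lambda f$, since then $Jz\ge JN_\lambda f$. Let $g$ be a smooth minorant of $f$. Multiplying the supersolution inequality by $\eps^2$ and adding $(1-\eps^2)z$ gives $z-\eps^2Gz\ge Jz\ge g$ in the viscosity sense. On the other hand, $\ell-\frac12\ell''$ is the Dirac mass at $0$, so
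\[
\psi(x)=\EE g(x+\eps\lambda v)\qquad\text{solves}\qquad \psi-\tfrac12\eps^2\partial_v^2\psi=g .
\]
Hence $\psi-\eps^2G\psi\le g$, and Lemma \ref{lem:smooth}(a) gives $z\ge\psi$. Let $g\to f$ and maximize over $v$.

(b) By induction it is enough to show that $z(b)\ge f\in\KK$ implies $z(b-\eps^2)\ge N_\gamma f$. If $g$ is a smooth minorant of $f$, then
\[
\psi(t,x)=\EE g\bigl(x+\sqrt{b-t}\,\gamma v\bigr)\qquad\text{solves}\qquad \psi_t+\tfrac12\partial_v^2\psi=0,\quad \psi(b)=g .
\]
Hence $\psi_t+G\psi\ge0$, and Lemma \ref{lem:smooth}(b) gives $z(b-\eps^2)\ge\psi(b-\eps^2)$. Again let $g\to f$ and maximize over $v$.
\end{proof}

\section{Convergence to the Viscosity Solution}\label{sec:conv}

\subsection{The Lower Bound}

\begin{lemma}\label{lem:lower}
For a suitable $C_1$, the functions
\[
U_\eps=Mu_\eps+C_1r,\qquad W_\eps(t)=Mw_\eps(t)+C_1(1+T-t)\,r
\]
are supersolutions of \eqref{eq:ell} and \eqref{eq:par} respectively. Each lies above every subsolution of its problem.
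\end{lemma}

\begin{proof}
Lemma \ref{lem:round} with $\xi=\sigma$ gives, for $f\in\KK$,
\begin{equation}\label{eq:MR}
MRf\ge Mf+\eps^2GMf-C\eps^2r .
\end{equation}
Let $F=Mu_\eps$. Applying $M$ to \eqref{eq:dppu}, we obtain
\[
F\ge\eps^2(\varphi-r)+(1-\eps^2)(F+\eps^2GF)-C\eps^2r,
\]
that is, $F-(1-\eps^2)GF\ge\varphi-Cr$. By \eqref{eq:moll}, $\eps^2GF\le Cr$. So $U_\eps$ is a smooth supersolution when $C_1$ is large, and Lemma \ref{lem:smooth}(a) applies.

Now let $F(t)=Mw_\eps(t)$. Let $a<b$ be consecutive grid times and put $f=w_\eps(b)$. On the closed strip $a\le t\le b$ the function $F$ is smooth, and \eqref{eq:MR} gives
\[
F_t=\eps^{-2}(Mf-MRf)\le-GMf+Cr .
\]
There $\|w_\eps(t)-f\|\le\eps$ by \eqref{eq:step}, so $GF\le GMf+Cr$ by the last bound in \eqref{eq:moll}. Thus $F_t+GF\le Cr$. For large $C_1$, therefore, $\partial_tW_\eps+GW_\eps\le0$ on each closed strip, and $W_\eps(T)\ge\varphi$. Applying Lemma \ref{lem:smooth}(b) to one strip after another shows that $W_\eps$ lies above every subsolution. Finally, $W_\eps$ is a supersolution at the grid times too: at a local minimum of $W_\eps-\psi$ we have $G\psi\le GW_\eps$, and $\psi_t$ is at most the right time derivative of $W_\eps$.
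\end{proof}

\subsection{The Upper Bound}

\begin{lemma}\label{lem:upper}
Every supersolution $z$ of \eqref{eq:ell} satisfies $u_\eps\le z+Cr$. Every supersolution $z$ of \eqref{eq:par} satisfies $w_\eps(t)\le z(t)+C(1+T-t)\,r$.
\end{lemma}

\begin{proof}
By \eqref{eq:key} and $\|M\varphi-\varphi\|\le r$, there is $C_0\ge1$ such that for all $f\in\KK$,
\[
JRMf\le MJN_\lambda f+C_0\eps^2r,\qquad RMf\le MN_\gamma f+C_0\eps^2r .
\]
Both $JR$ and $R$ preserve order. An additive constant is multiplied by $1-\eps^2$ under $JR$ and is unchanged under $R$. Starting from $\varphi\le M\varphi+r$, induction on $k$ therefore gives
\[
(JR)^k\varphi\le M(JN_\lambda)^k\varphi+C_0r,\qquad R^k\varphi\le MN_\gamma^k\varphi+(1+C_0k\eps^2)\,r .
\]
Removing $M$ from the right-hand sides costs at most $r$, and Lemma \ref{lem:avg} bounds the remaining iterates by $z$. In the first inequality, let $k\to\infty$. In the second, take $k=\lfloor(T-t)/\eps^2\rfloor$ and use $w_\eps(t)\le R^k\varphi+\eps$.
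\end{proof}

\subsection{Main Result}

\begin{theorem}\label{thm:main}
Let $\varphi\in\KK$. Problems \eqref{eq:ell} and \eqref{eq:par} have unique viscosity solutions $u$ and $w$ of at most linear growth, and the values of the games converge to them as $\eps\to0$. More precisely,
\[
\|u_\eps-u\|\le C\eps^{1/3},\qquad \|w_\eps(t)-w(t)\|\le C(1+T-t)\,\eps^{1/3}\quad\text{for all } t\le T,
\]
where $C$ depends only on $n$.
\end{theorem}

\begin{proof}
\emph{Convergence and uniqueness.} Let $u$ be any viscosity solution of \eqref{eq:ell}. Lemma \ref{lem:lower} gives $u\le U_\eps\le u_\eps+Cr$, and Lemma \ref{lem:upper} gives $u_\eps\le u+Cr$. The same two lemmas give the estimate for any solution $w$ of \eqref{eq:par}. Every solution is thus the limit of the values of the game, so each problem has at most one.

\emph{Existence.} Lemma \ref{lem:upper} with $z=W_{\eps'}$ gives
\[
w_\eps(t)\le w_{\eps'}(t)+C(1+T-t)\bigl(\eps^{1/3}+(\eps')^{1/3}\bigr)
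\]
for all $\eps,\eps'$. So $w_\eps$ and $W_\eps$ converge, uniformly for $x\in\RR^n$ and bounded $t$, to a continuous function $w$ of at most linear growth with $w(T)=\varphi$. By Lemma \ref{lem:upper}, $w$ lies below every supersolution.

In checking the definition we may assume that the extremum of $w-\psi$, at a point $P$ with $t<T$, is strict and has value $0$. Indeed, we can modify $\psi$ by a constant and by plus or minus the fourth power of the distance to $P$. A strict local minimum point of $w-\psi$ is a limit of local minimum points of $W_\eps-\psi$. Hence $w$ is a supersolution.

Suppose that $P$ is a maximum and $\psi_t+G\psi<0$ at $P$. Choose a small closed ball $B$ about $P$ on which this inequality holds, with $\psi>w$ on $\partial B$. For small $\delta>0$, the function $\psi-\delta$ is a supersolution in $B$ and exceeds $w$ near $\partial B$. Let $z=\min(w,\psi-\delta)$ in $B$ and $z=w$ elsewhere. A test function touching $z$ from below touches $w$ or $\psi-\delta$ from below, so $z$ is a supersolution. But $z(P)<w(P)$, a contradiction. Hence $w$ is a subsolution.

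The argument for $u$ is the same, with $U_\eps$ in place of $W_\eps$ and with $\psi-G\psi>\varphi$ as the strict inequality on $B$.
\end{proof}

\subsection{Consequences of the Main Result}

The limits $u$ and $w(t)$ belong to $\KK$. They are symmetric when $\varphi$ is, because $R$ commutes with permutations of the experts.

If $\varphi$ is positively homogeneous of degree one, as $\max_kx_k$ is, the scaling can be undone. The values of the unscaled games started at $x$, with $m$ rounds or with stopping probability $\delta$, are then
\[
\sqrt m\;w\bigl(T-1,x/\sqrt m\bigr)+O(m^{1/3})\qquad\text{and}\qquad \delta^{-1/2}\,u\bigl(\sqrt\delta\,x\bigr)+O(\delta^{-1/3}),
\]
uniformly in $x$. We know of no earlier rate for general $n$ and $\varphi$, and we do not claim that this one is sharp. For $\varphi=\max_kx_k$ and $n\le3$, much smaller errors are known from explicit solutions \cite{GPS,KKW}.

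\begin{thebibliography}{99}

\bibitem{CBL} N. Cesa-Bianchi and G. Lugosi, \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem{GPS} N. Gravin, Y. Peres, and B. Sivan, ``Towards optimal algorithms for prediction with expert advice,'' in \emph{Proc. SODA}, 2016. arXiv:1409.3040.

\bibitem{DK} N. Drenska and R. V. Kohn, ``Prediction with expert advice: a PDE perspective,'' \emph{J. Nonlinear Sci.}, vol. 30, pp. 137--173, 2020. arXiv:1904.11401.

\bibitem{BS} G. Barles and P. E. Souganidis, ``Convergence of approximation schemes for fully nonlinear second order equations,'' \emph{Asymptotic Anal.}, vol. 4, pp. 271--283, 1991.

\bibitem{CIL} M. G. Crandall, H. Ishii, and P.-L. Lions, ``User's guide to viscosity solutions of second order partial differential equations,'' \emph{Bull. Amer. Math. Soc.}, vol. 27, pp. 1--67, 1992.

\bibitem{GGIS} Y. Giga, S. Goto, H. Ishii, and M.-H. Sato, ``Comparison principle and convexity preserving properties for singular degenerate parabolic equations on unbounded domains,'' \emph{Indiana Univ. Math. J.}, vol. 40, pp. 443--470, 1991.

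\bibitem{Rok} D. B. Rokhlin, ``PDE approach to the problem of online prediction with expert advice: a construction of potential-based strategies,'' arXiv:1705.01091, 2017.

\bibitem{KKW} V. A. Kobzar, R. V. Kohn, and Z. Wang, ``New potential-based bounds for prediction with expert advice,'' in \emph{Proc. COLT}, 2020. arXiv:1911.01641.

\bibitem{K97} N. V. Krylov, ``On the rate of convergence of finite-difference approximations for Bellman's equations,'' \emph{St. Petersburg Math. J.}, vol. 9, no. 3, 1997.

\bibitem{K99} N. V. Krylov, ``Approximating value functions for controlled degenerate diffusion processes by using piece-wise constant policies,'' \emph{Electron. J. Probab.}, vol. 4, paper no. 2, pp. 1--19, 1999.

\bibitem{K18} N. V. Krylov, ``On Shige Peng's central limit theorem,'' arXiv:1806.11238, 2018.

\bibitem{HL} S. Huang and G. Liang, ``A monotone scheme for G-equations with application to the explicit convergence rate of robust central limit theorem,'' arXiv:1904.07184, 2019.

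\bibitem{BJKL} J. Blessing, L. Jiang, M. Kupper, and G. Liang, ``Convergence rates for Chernoff-type approximations of convex monotone semigroups,'' arXiv:2310.09830, 2023.

\bibitem{Nisio} M. Nisio, ``On a non-linear semi-group attached to stochastic optimal control,'' \emph{Publ. Res. Inst. Math. Sci.}, vol. 12, pp. 513--537, 1976.

\bibitem{CD} J. Calder and N. Drenska, ``On prediction from expert advice with more than five experts,'' arXiv:2610.05186, 2026.

\bibitem{Ishii} H. Ishii, ``Perron's method for Hamilton--Jacobi equations,'' \emph{Duke Math. J.}, vol. 55, pp. 369--384, 1987.

\bibitem{BEZ} E. Bayraktar, I. Ekren, and X. Zhang, ``Prediction against a limited adversary,'' \emph{J. Mach. Learn. Res.}, vol. 22, 2021. arXiv:2011.01217.

\bibitem{AB} P. Azimzadeh and E. Bayraktar, ``Continuum limits of prediction with expert advice under switching costs,'' arXiv:2612.29752, 2026.

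\end{thebibliography}

\end{document}
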